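# Formal Concept Sampling versus Listing and Rejection: The Worst-Case Mixing Time up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Metropolis-Hastings chain of Boley, Gärtner, and Grosskreutz for sampling formal concepts. For the uniform target distribution and up to a polynomial factor, it is never slower than either of the methods it was designed to replace: (a) listing all concepts and (b) drawing random sets until one is closed. On a context with $n$ attributes and concept set $\mathcal C$, it mixes within $\min\{|\mathcal C|,2^n/|\mathcal C|\}\le 2^{n/2}$ steps times a polynomial in the input size. This is tight, up to that polynomial, at every scale of $|\mathcal C|$. The proof rests on a Poincaré inequality for the Hasse diagram of an arbitrary intersection-closed family under a product measure. In the uniform case it extends an inequality known for monotone families, at the cost of a factor $O(n)$.

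## 1 Introduction

We connect two lines of research: random walks on concept lattices [1] and random walks on monotone subsets of the hypercube [2, 4, 6, 7]. The first supplies a sampler for closed itemsets that is known to be slow on some inputs. The second shows that a monotone family of sets can have a narrow bottleneck only if it is sparse in the cube. We prove the same for closure systems, and thereby determine how slow the sampler can be.

Boley, Gärtner, and Grosskreutz [1] motivate their chain by the failure of two simpler methods. Listing is expensive when there are many concepts. Rejection sampling is expensive when few sets are closed. They also exhibit a context on which the chain is exponentially slow, but on that context both simpler methods are slow too. We ask whether this is a coincidence: *can the chain be exponentially slower than listing or than rejection sampling?* For the uniform target the answer is no.

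**1.1 Outline and Contributions** The remainder of this section gives motivation and related work, and Section 2 fixes notation. Below, a context has attributes $A$, objects $O$, incidence relation $\mathcal D$, and concepts $\mathcal C$, and $n=\min\{|A|,|O|\}$. Polynomial factors are polynomial in $|A|$ and $|O|$.

- We prove a Poincaré inequality for closure systems under product measures. In particular, the Hasse diagram of an intersection-closed family $\mathcal I$ on $m$ points, with $|\mathcal I|\ge2$, has algebraic connectivity at least $|\mathcal I|/(4m2^m)$ (Section 3).
- Suppose the target is a product of attribute weights times a decreasing function of the intent. Then the relaxation time of the chain is at most a polynomial times the expected number of trials of the corresponding rejection sampler (Section 4.1).
- Suppose the target probabilities differ by at most a polynomial factor. Then the mixing time is at most a polynomial times
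$$\min\Big\{|\mathcal C|,\ 2^n/|\mathcal C|,\ 2^{\sqrt{|\mathcal D|/2}}\Big\}.$$
For the uniform target we give matching worst-case lower bounds. They hold for every chain that moves only between comparable concepts (Sections 4.2 and 4.3).

Section 5 applies the results to pattern mining and to union-closed families. Section 6 discusses their limits.

**1.2 Motivation** Table 1 compares the three methods on four lattices, each given by a context with $2k$ attributes and $2k$ objects. The third row shows that the chain can beat both alternatives by an exponential factor. (The Hasse diagram there is a product of paths, so Lemma 1 applies with $K=1$.) The last row is the slow example of [1].

| Concept lattice | Listing | Rejection | Chain |
|---|---|---|---|
| Boolean lattice | $4^k$ | $1$ | $1$ |
| Linear order | $1$ | $4^k$ | $1$ |
| Product of $k$ three-element orders | $3^k$ | $(4/3)^k$ | $1$ |
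| Two Boolean lattices sharing top and bottom | $2^k$ | $2^k$ | $2^k$ |

Table 1: Cost of one almost uniform sample, up to polynomial factors.

One might expect worse examples. A context with $n$ attributes can have $2^n$ concepts, and a general subset of the cube can be dense and still have a bottleneck of a single point. We show that closure under intersection rules this out. The slowest lattices are those of intermediate size, and the last row of Table 1 is extremal.

**1.3 Related Work and Challenges** Approximately counting concepts is as hard as approximately counting satisfying assignments [9]. By the reduction in [1], there is therefore no polynomial time almost uniform sampler unless $\mathbf{NP}=\mathbf{RP}$. We are not aware of an earlier worst-case upper bound for the chain.

Proposition 4 of [1] states a lower bound of $\Omega(2^{N/2})$ for contexts of size $N$. The contexts in its proof have only $\sqrt N$ attributes and $\sqrt N$ objects, and the construction yields $\Omega(2^{\sqrt N/2})$. Theorem 8 shows that the latter is the correct exponent for $N=|A||O|$.

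The closest results concern a *monotone* family of density $\delta$ in the $m$-dimensional cube. Ding and Mossel [6] showed that the single-flip walk on it has conductance $\Omega(\delta/m)$. Cohen [4] proved a spectral gap of $\Omega(\delta/m^2)$, and Fei and Ferreira Pinto Jr. [7] improved this to $\Omega(\delta/m)$. Chang, Sun, and Yu [2] gave an inductive proof of the latter bound, and our Lemma 2 is a weighted version of their argument. See [3, 13] for more recent work on this walk.

These results do not apply to closed sets, which need not even induce a connected subgraph of the cube. The natural remedy is to map each set to its closure. This is dismissed in [1], because closed sets have different numbers of generators and the map is therefore biased. Our starting point is that the bias is *monotone* along the lattice, so that undoing it puts a decreasing weight on the cube.

A second obstacle is that an edge of the cube can become a long jump in the lattice, which the Metropolis filter may always reject. We reroute such jumps through the Hasse diagram by the path comparison method [5], and show that no edge is overloaded.

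The idea of studying a union-closed family through an associated monotone one goes back to Reimer [12]. The number of generators of a closed set is, up to normalization, Kuznetsov's stability index [10].

## 2 Background

This section collects the notions we need. We refer to [8] for formal concept analysis and to [11] for Markov chains. We write $X+a$ for $X\cup\{a\}$ and $X-a$ for $X\setminus\{a\}$.

**2.1 Concepts and Closure Systems** A *context* $(A,O,\mathcal D)$ consists of nonempty finite sets $A$ and $O$ and a relation $\mathcal D\subseteq A\times O$. We put $n=\min\{|A|,|O|\}$ and $M=\max\{|A|,|O|\}$. Let $O[X]$ be the set of objects related to all of $X\subseteq A$, and define $A[Y]$ for $Y\subseteq O$ likewise. A *concept* is a pair $\langle I,E\rangle$ with $O[I]=E$ and $A[E]=I$. Concepts are ordered by inclusion of their *intents* $I$, and we often identify a concept with its intent.

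A *closure system* on $A$ is an intersection-closed family $\mathcal I\subseteq\mathcal P(A)$ that contains $A$. The intents of a context form one. The *closure* $\phi(W)$ is the least member of $\mathcal I$ containing $W$, and
$$\Gamma(I)=\{W\subseteq A:\phi(W)=I\}$$
is the set of *generators* of $I$. We write $I\lessdot J$ if $I\subsetneq J$ are members of a family with no member strictly between them. These *covers* are the edges of its Hasse diagram.

**2.2 Weights and Variances** For nonnegative weights $\nu$ and a real function $F$ on a finite set, let
$$V(\nu,F)=\min_{c\in\mathbb R}\sum_x\nu(x)(F(x)-c)^2 .$$
The minimum is attained at the $\nu$-weighted mean of $F$. For weights on a family of sets, let
$$\mathcal E(\nu,F)=\sum_{I\lessdot J}\min\{\nu(I),\nu(J)\}\,(F(I)-F(J))^2 .$$

Given *attribute weights* $\lambda_a>0$, put $t_a=\lambda_a/(1+\lambda_a)$. Let $\mu$ be the distribution of the random set that contains each $a$ independently with probability $t_a$. Thus $\mu(X)$ is proportional to $\prod_{a\in X}\lambda_a$. We set
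$$\theta=\max_a\max\{t_a,1-t_a\},\qquad \Lambda=\min\Big\{|A|,\ \max_a\max\{\lambda_a,1/\lambda_a\}\Big\}.$$
Then $\sum_{j=1}^{|A|}\theta^j\le\Lambda$. If all $\lambda_a=1$, then $\mu$ is uniform, $\theta=1/2$, and $\Lambda=1$.

**2.3 The Concept Chain** Let $f:\mathcal C\to\mathbb R$ be strictly positive, and let $\pi$ be the distribution proportional to $f$. In state $\langle I,E\rangle$, the chain of [1] flips a fair coin. It then either draws $a\in A$ uniformly and proposes the concept with intent $A[O[I+a]]$, or draws $o\in O$ uniformly and proposes the concept with extent $O[A[E+o]]$. If $q$ denotes the proposal probabilities, the transition probabilities $p$ are given by
$$\pi(C)\,p(C,C')=\min\{\pi(C)q(C,C'),\ \pi(C')q(C',C)\}\qquad(C\ne C').$$
The chain is reversible and moves only between comparable concepts. It is unchanged when attributes and objects exchange roles.

Its *mixing time* $\tau(\epsilon)$ is the number of steps after which it is within total variation distance $\epsilon$ of $\pi$ from every start. Its *relaxation time* is $t_{\rm rel}=1/(1-\eta)$, where $\eta$ is the largest absolute value of an eigenvalue other than $1$. By [11, Theorem 12.4],
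$$\tau(\epsilon)\le\Big\lceil t_{\rm rel}\ln\frac1{\epsilon\,\pi_{\min}}\Big\rceil.\tag{2.1}$$

**LEMMA 1.** *Suppose that $\nu\le f\le R\nu$, and that for some $K\ge1$ we have $V(\nu,F)\le K\,\mathcal E(\nu,F)$ for all $F:\mathcal C\to\mathbb R$. Then $t_{\rm rel}\le 2RMK$.*

*Proof.* Let $C=\langle I,E\rangle$ be covered by $C'=\langle I',E'\rangle$. Any $a\in I'\setminus I$ proposes $C'$ from $C$, and any $o\in E\setminus E'$ proposes $C$ from $C'$. Hence $\pi(C)p(C,C')\ge\min\{\pi(C),\pi(C')\}/(2M)$. It follows that
$$V(\pi,F)\le RK\,\mathcal E(\pi,F)\le 2RMK\sum_{\{C,C'\}}\pi(C)p(C,C')(F(C)-F(C'))^2 .$$
So the second largest eigenvalue is at most $1-1/(2RMK)$.

Every concept has a nonempty intent or extent, and drawing one of its elements proposes the concept itself. Thus $p(C,C)\ge1/(2M)$, and all eigenvalues are at least $-1+1/M$. $\square$

## 3 Expansion of Closure Systems

We now bound $V$ in terms of $\mathcal E$ on an arbitrary closure system. First we treat decreasing weights on the cube. Then we lift the closure system to such a weight. Finally we carry the resulting inequality back to the Hasse diagram.

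**3.1 Decreasing Weights on the Cube** A function $h$ on sets is *decreasing* if $X\subseteq Y$ implies $h(X)\ge h(Y)$. For $h:\mathcal P(A)\to[0,1]$ and $G:\mathcal P(A)\to\mathbb R$, define
$$w(W,a)=(1-t_a)h(W)\mu(W),\qquad \mathcal Q(h,G)=\sum_{W\subseteq A}\sum_{a\in W}w(W,a)\,(G(W)-G(W-a))^2 .$$
For uniform $\mu$ and zero-one valued $h$, the next statement is [2, Theorem 2].

**LEMMA 2.** *Let $h$ be decreasing, let $\delta=\sum_Wh(W)\mu(W)$, and let $\gamma(x)=1-\sqrt{1-x}$. Then $\gamma(\delta)\,V(h\mu,G)\le2\,\mathcal Q(h,G)$ for all $G$. In particular, $\delta\,V(h\mu,G)\le4\,\mathcal Q(h,G)$.*

*Proof.* The second claim follows from the first because $\gamma(\delta)\ge\delta/2$. We prove the first by induction on $|A|$. For $A=\emptyset$ the variance vanishes.

Fix $a\in A$ and write $t=t_a$. Let $\mu'$ be the product measure on $\mathcal P(A-a)$, with expectation $\mathbb E$. Put $h_0(X)=h(X)$ and $h_1(X)=h(X+a)$, and define $G_0,G_1$ likewise. Both $h_i$ are decreasing, and $h_1\le h_0$. Let
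$$\alpha=\mathbb E[h_0],\quad\beta=\mathbb E[h_1],\quad d=\alpha-\beta,\quad V_i=V(h_i\mu',G_i),\quad T=\mathbb E[h_1(G_1-G_0)^2].$$
Then $\delta=(1-t)\alpha+t\beta$ and
$$\mathcal Q(h,G)=(1-t)\,\mathcal Q(h_0,G_0)+t\,\mathcal Q(h_1,G_1)+t(1-t)T .$$

If $\beta=0$, then $V(h\mu,G)=(1-t)V_0$ and $\delta\le\alpha$, so the induction hypothesis gives the claim. Otherwise let $c_i$ be the mean of $G_i$ under $h_i\mu'$. Then
$$V(h\mu,G)=(1-t)V_0+tV_1+t(1-t)\frac{\alpha\beta}{\delta}(c_0-c_1)^2 .$$
By the induction hypothesis it suffices to show
$$\gamma(\delta)V(h\mu,G)\le(1-t)\gamma(\alpha)V_0+t\gamma(\beta)V_1+2t(1-t)T.\tag{3.2}$$
If $d=0$, then $h_0=h_1$, and (3.2) follows from $T\ge\delta(c_0-c_1)^2$ and $\gamma(\delta)\le1$.

Now let $d>0$. Put $u=\sqrt{1-\alpha}$, $s=\sqrt{1-\delta}$, and $v=\sqrt{1-\beta}$, so that $0\le u<s<v<1$. We have
$$\gamma(\alpha)-\gamma(\delta)=\frac{td}{s+u},\qquad\gamma(\delta)-\gamma(\beta)=\frac{(1-t)d}{s+v},\qquad\frac{\gamma(\delta)}\delta=\frac1{1+s}.$$
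After rearranging and dividing by $t(1-t)$, inequality (3.2) becomes
$$\frac{dV_1}{s+v}+\frac{\alpha\beta(c_0-c_1)^2}{1+s}\le\frac{dV_0}{s+u}+2T.\tag{3.3}$$

Let $c'$ be the mean of $G_0$ under $h_1\mu'$, and put $V'=V(h_1\mu',G_0)$ and $T'=V(h_1\mu',G_1-G_0)$. Then
$$T=T'+\beta(c'-c_1)^2,\qquad\sqrt{V_1}\le\sqrt{V'}+\sqrt{T'}.$$
Apply $(x+y)^2/(k+l)\le x^2/k+y^2/l$ with $k=s+u$, once with $l=v-u$ and once with $l=1-u$. Since $d=v^2-u^2$ and $\alpha=1-u^2$, this gives
$$\frac{dV_1}{s+v}\le\frac{dV'}{s+u}+(u+v)T',$$
$$\frac{\alpha\beta(c_0-c_1)^2}{1+s}\le\frac{\alpha\beta(c_0-c')^2}{s+u}+(1+u)\beta(c'-c_1)^2 .$$
The two final terms sum to at most $2T$. So (3.3) follows once we show $dV'+\alpha\beta(c_0-c')^2\le dV_0$.

To see this, split $h_0=h_1+(h_0-h_1)$. Note that $\mathbb E[(h_0-h_1)(G_0-c_0)]=\beta(c_0-c')$. The Cauchy-Schwarz inequality then yields
$$V_0\ge V'+\beta(c_0-c')^2+\frac{\beta^2}d(c_0-c')^2=V'+\frac{\alpha\beta}d(c_0-c')^2.\qquad\square$$

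**3.2 Undoing the Generator Bias** Fix a closure system $\mathcal I$ on $A$ and a decreasing function $g:\mathcal I\to[0,1]$. Put $\nu(I)=g(I)\mu(I)$ for $I\in\mathcal I$. The following quantity measures how strongly a closed set is favored when we take the closure of a random set.

**DEFINITION 1. (BIAS AND LIFT)** *The bias of $I\in\mathcal I$ is*
$$B(I)=\frac{\mu(\Gamma(I))}{\mu(I)}=\sum_{W\in\Gamma(I)}\ \prod_{a\in I\setminus W}\frac1{\lambda_a}.$$
*The lift of $\nu$ is the function $h(W)=g(\phi(W))/B(\phi(W))$ on $\mathcal P(A)$.*

**LEMMA 3.** *The lift $h$ is decreasing and takes values in $[0,1]$. For every $I\in\mathcal I$ it satisfies $\sum_{W\in\Gamma(I)}h(W)\mu(W)=\nu(I)$.*

*Proof.* The identity holds by definition, and $B(I)\ge1$ because $I\in\Gamma(I)$. Let $I\subseteq J$ be closed. The map $W\mapsto W\cup(J\setminus I)$ is an injection from $\Gamma(I)$ into $\Gamma(J)$. It preserves the summands of the bias, since $J\setminus(W\cup(J\setminus I))=I\setminus W$. Hence $B(I)\le B(J)$. As $\phi$ is monotone and $g$ is decreasing, $h$ is decreasing. $\square$

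**3.3 Routing Through the Hasse Diagram** A cube edge from $W-a$ to $W$ corresponds to a jump from $\phi(W-a)$ to $\phi(W)$. Exponentially many such jumps can pass over the same closed set $Z$. However, once $a$ is fixed, they all end at the same place, and this limits their total weight. For $Z\in\mathcal I$ and $a\notin Z$, let
$$\mathcal W(Z,a)=\{W\subseteq A:\ a\in W,\ \ W-a\subseteq Z\subseteq\phi(W)\}.$$
From now on, $w$ is defined using the lift $h$.

**LEMMA 4.** *Let $Y=\phi(Z+a)$. Then $\mathcal W(Z,a)\subseteq\Gamma(Y)$, and for every $X\in\mathcal I$ with $Z\subseteq X\subseteq Y$,*
$$\sum_{W\in\mathcal W(Z,a)}w(W,a)\le\theta^{|Y\setminus Z|}\,\nu(X).$$

*Proof.* Every $W\in\mathcal W(Z,a)$ satisfies $W\subseteq Z+a\subseteq\phi(W)$. Hence $\phi(W)=Y$, and $W$ is disjoint from $J=Y\setminus(Z+a)$.

The sets $W\cup J'$ with $W\in\mathcal W(Z,a)$ and $J'\subseteq J$ are therefore distinct generators of $Y$. So
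$$\mu(\mathcal W(Z,a))\prod_{b\in J}(1+\lambda_b)\le\mu(\Gamma(Y)).$$
On $\Gamma(Y)$ the lift has the constant value $\nu(Y)/\mu(\Gamma(Y))$, and $1/(1+\lambda_b)=1-t_b$. Thus the sum in question is at most
$$g(Y)\mu(Y)\prod_{b\in Y\setminus Z}(1-t_b)=g(Y)\mu(X)\prod_{b\in Y\setminus X}t_b\prod_{b\in X\setminus Z}(1-t_b).$$
The claim follows from $g(Y)\le g(X)$ and the definition of $\theta$. $\square$

We can now prove the main inequality. Part (a) concerns single-attribute augmentations and has no dependence on the dimension. Part (b) uses covers only, as the Metropolis chain requires.

**THEOREM 5.** *Let $\mathcal I$ be a closure system on $m\ge1$ attributes, and let $g:\mathcal I\to[0,1]$ be decreasing. Let $\nu=g\mu$ and $\delta=\sum_{I\in\mathcal I}\nu(I)$, and write $I_a=\phi(I+a)$. Then for all $F:\mathcal I\to\mathbb R$,*

*(a)* $\displaystyle\ \delta\,V(\nu,F)\le4\sum_{I\in\mathcal I}\sum_{a\notin I}\min\{\nu(I),\nu(I_a)\}\,(F(I_a)-F(I))^2,$

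*(b)* $\ \delta\,V(\nu,F)\le4m\Lambda\,\mathcal E(\nu,F).$

*Proof.* Let $G=F\circ\phi$. By Lemma 3, the weight $h\mu$ has total mass $\delta$, and $V(h\mu,G)=V(\nu,F)$. Lemma 2 gives
$$\delta\,V(\nu,F)\le4\sum_{(W,a)}w(W,a)\,\big(F(\phi(W))-F(\phi(W-a))\big)^2.\tag{3.4}$$
Here we may restrict the sum to pairs with $a\in W$ and $a\notin\phi(W-a)$, because all other terms vanish.

For (a), group the pairs by $a$ and $I=\phi(W-a)$. Each $W$ in such a group lies in $\mathcal W(I,a)$ and has closure $I_a$. Now apply Lemma 4 with $X=I$ and with $X=I_a$.

For (b), fix for each pair a path of covers
$$\phi(W-a)=Z_\ell\lessdot\dots\lessdot Z_1\lessdot Z_0=\phi(W).$$
We have $\ell\le m$ and $|Z_0\setminus Z_j|\ge j$. The Cauchy-Schwarz inequality with weights $\theta^j$ gives
$$(F(Z_0)-F(Z_\ell))^2\le\Lambda\sum_{j=1}^\ell\theta^{-|Z_0\setminus Z_j|}\,(F(Z_{j-1})-F(Z_j))^2.\tag{3.5}$$

Fix a cover $Z\lessdot Z'$ and an attribute $a$, and suppose that the path of $(W,a)$ uses this cover. Then $W-a\subseteq Z\subsetneq Z'\subseteq\phi(W)$. Moreover $a\notin Z$, since otherwise $\phi(W)\subseteq Z$. So $W\in\mathcal W(Z,a)$, and the path ends at $Y=\phi(Z+a)\supseteq Z'$.

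Substitute (3.5) into the sum in (3.4), and apply Lemma 4 with $X=Z$ and with $X=Z'$. The pairs with this attribute $a$ together give $(F(Z)-F(Z'))^2$ a coefficient of at most
$$\Lambda\,\theta^{-|Y\setminus Z|}\,\theta^{|Y\setminus Z|}\min\{\nu(Z),\nu(Z')\}=\Lambda\min\{\nu(Z),\nu(Z')\}.$$
Summing over the $m$ attributes proves (b). $\square$

For a family $\mathcal I$, let $K(\mathcal I)$ be the least $K\ge0$ such that $V(\mathbf 1,F)\le K\,\mathcal E(\mathbf 1,F)$ for all $F$. If $|\mathcal I|\ge2$, this is the reciprocal of the algebraic connectivity of the Hasse diagram.

**COROLLARY 6.** *Every nonempty intersection-closed family $\mathcal I$ on $m$ points satisfies*
$$K(\mathcal I)\le\min\{m|\mathcal I|,\ 4m2^m/|\mathcal I|\}\le2m\,2^{m/2}.$$

*Proof.* The case $m=0$ is trivial. Every member $I$ is joined to the least member $I_0$ by at most $m$ covers. Hence $(F(I)-F(I_0))^2\le m\,\mathcal E(\mathbf 1,F)$, and summing over $I$ gives the first bound.

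For the second bound, apply Theorem 5(b) with all $\lambda_a=1$ and $g=1$ on $\mathcal I$. If the ground set is not in $\mathcal I$, add it with $g$-value $0$. This creates only covers of weight zero. The last inequality compares the minimum of the two bounds with their geometric mean. $\square$

## 4 Mixing Time

In this section we turn the inequality into bounds for the concept chain, and then show that these bounds are tight for the uniform target.

**4.1 Comparison with Rejection Sampling** Let $g$ be a decreasing function from the intents to $(0,1]$. A rejection sampler for the weights $g(I)\prod_{a\in I}\lambda_a$ draws $X\sim\mu$ and discards it unless it is an intent. It then accepts with probability $g(X)$. One trial succeeds with probability $\delta=\sum_Ig(I)\mu(I)$.

**THEOREM 7.** *Suppose that all concepts satisfy*
$$1\le\frac{f(\langle I,E\rangle)}{g(I)\prod_{a\in I}\lambda_a}\le R .$$
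*Then the concept chain has $t_{\rm rel}\le8RM|A|\Lambda/\delta\le 8RM|A|^2/\delta$.*

*Proof.* Rescale $f$ so that $\nu\le f\le R\nu$ for $\nu=g\mu$. By Theorem 5(b), Lemma 1 applies with $K=4|A|\Lambda/\delta$. $\square$

The mixing time follows from (2.1). By symmetry, the theorem also holds with object weights and a decreasing function of the extent.

**4.2 Nearly Uniform Targets** If the target is close to uniform, we can compare with both alternatives at once. We also obtain a bound in terms of the number of ones in the database.

**THEOREM 8.** *If $\max f\le R\min f$, then the concept chain satisfies*
$$\tau(\epsilon)\le\Big\lceil8RMn\cdot\min\Big\{|\mathcal C|,\ \frac{2^n}{|\mathcal C|},\ n\,2^{\sqrt{|\mathcal D|/2}}\Big\}\cdot\ln\frac{R|\mathcal C|}\epsilon\Big\rceil .$$
*The minimum is at most $2^{n/2}$.*

*Proof.* By symmetry we may assume $|A|=n$. Let $\mathcal I$ be the family of intents. We have $\pi_{\min}\ge1/(R|\mathcal C|)$. So by Lemma 1 and (2.1), it suffices to bound $K(\mathcal I)$ by $4n$ times each of the three terms. For the first two terms this is Corollary 6, and their geometric mean is $2^{n/2}$.

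For the third term, let $x=\sqrt{|\mathcal D|/2}$, and let $H$ be the set of attributes $a$ with $|O[\{a\}]|>x$. Counting incidences gives $|H|\le2x$. The family $\mathcal I_H=\{I\in\mathcal I:I\subseteq H\}$ is intersection-closed, and its covers are covers of $\mathcal I$.

Given $F$, let $c$ be its mean on $\mathcal I_H$, or any of its values if $\mathcal I_H$ is empty. Corollary 6 on the ground set $H$ gives
$$\sum_{I\in\mathcal I_H}(F(I)-c)^2\le2n\,2^x\,\mathcal E(\mathbf 1,F).$$

Every other intent contains some $a\notin H$, and its extent is then a subset of $O[\{a\}]$. Hence there are at most $n2^x$ other intents. Any two intents are joined by a path of at most $2n$ covers, and $c$ is an average of values of $F$. So each of the other intents satisfies $(F(I)-c)^2\le2n\,\mathcal E(\mathbf 1,F)$. Altogether,
$$K(\mathcal I)\le2n2^x+2n^22^x\le4n^22^x.\qquad\square$$

**4.3 Lower Bounds** To match these bounds we pad the slow example of [1], which is the lattice counterpart of [6, Example 1.3]. Call an ergodic chain on $\mathcal C$ *order-local* if its stationary distribution is uniform and it moves only between comparable concepts. It need not be reversible. The concept chain with constant $f$ is order-local.

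**PROPOSITION 9.** *(a) For all integers $n,b$ with $3\le b\le n-1$, there is a context with $|A|=|O|=n$ and $2^{b-1}\le|\mathcal C|\le2^b$ on which every order-local chain has*
$$\tau(1/4)\ge\tfrac1{32}\min\{|\mathcal C|,\ 2^n/|\mathcal C|\}.$$
*(b) For every $N\ge8$, there is a context with $|A|,|O|,|\mathcal D|\le N$ on which every order-local chain has $\tau(1/4)\ge2^{\sqrt{N/2}}/32$.*

*Proof.* Let $A=O$ be a disjoint union of sets $U_1,U_2,U_3,U_4$ of sizes $k,k,l,z$, where $k\ge2$. Let $\mathcal D$ contain all pairs except

- the pairs $(a,a)$ with $a\notin U_4$, and
- the pairs with one entry in $U_1$ and the other in $U_2$.

The intents are the sets $J\cup X\cup U_4$, where $X\subseteq U_3$ is arbitrary and $J$ is a proper subset of $U_1$, a proper subset of $U_2$, or $U_1\cup U_2$. Hence $|\mathcal C|=(2^{k+1}-2)2^l$.

Let $S$ consist of the $(2^k-2)2^l$ intents with $\emptyset\ne J\subsetneq U_1$. Then $\pi(S)\le1/2$. An order-local chain can leave $S$ only by entering one of the $2^{l+1}$ intents with $J=\emptyset$ or $J=U_1\cup U_2$. The stationary flow into these states is at most their probability. So the conductance $\Phi$ is at most $2/(2^k-2)$. The bound $\tau(1/4)\ge1/(4\Phi)$ of [11, Theorem 7.4] gives
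$$\tau(1/4)\ge(2^k-2)/8\ge2^k/16 .$$

For (a), take $k=\min\{b-1,\,n-b+1\}$, $l=b-1-k$, and $z=n-2k-l$. Then $k\ge2$ and $l,z\ge0$. The number of concepts lies in the required range, and
$$\min\{|\mathcal C|,2^n/|\mathcal C|\}\le\min\{2^b,2^{n-b+1}\}\le2^{k+1}.$$

For (b), take $l=z=0$ and $k=\lfloor\sqrt{N/2}\rfloor$, so that $|\mathcal D|=2k(k-1)$. $\square$

Up to polynomial factors, the worst-case mixing time for the uniform target is therefore $2^{n/2}$ in terms of $n$, and $2^{\sqrt{|\mathcal D|/2}}$ in terms of $|\mathcal D|$. No other order-local chain has a better worst case.

## 5 Applications

We give consequences for the targets used in pattern mining, and for set families that do not come with a context.

**5.1 Local Pattern Mining** The experiments of [1] use three targets, and Theorem 8 covers all of them.

| Target $f$ | Admissible $R$ |
|---|---|
| support, plus one | $2$ |
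| area, plus one | $1+\lvert A\rvert\lvert O\rvert$ |
| binomial quality, truncated below at $c\in(0,1]$ | $1/c$ |

Table 2: Ratio bounds for the targets of [1].

Theorem 7 also covers strongly skewed targets. Examples are $\lambda^{|I|}$ and any positive increasing function of the support.

Anti-monotone constraints, such as a minimum frequency, are handled by letting $g$ vanish on the infeasible intents. The chain then starts in a feasible concept and rejects infeasible proposals. The proof of Lemma 1 is unchanged on the feasible set, so Theorem 7 still holds. For instance, let $\mathcal C'\neq\emptyset$ be the set of frequent concepts. The uniform chain on $\mathcal C'$ has relaxation time at most $8M|A|2^{|A|}/|\mathcal C'|$.

**5.2 Union-Closed Families and Lattices** The results of Section 3 do not depend on the number of objects, so they apply to arbitrary families.

**COROLLARY 10.** *(a) Let a union-closed or intersection-closed family on $m\ge1$ points be partitioned into $S$ and $T$. Then at least $|S||T|/(4m2^m)$ edges of its Hasse diagram join $S$ to $T$.*

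*(b) The Hasse diagram of a finite lattice with $m\ge1$ join-irreducible elements has algebraic connectivity at least $2^{-m/2}/(2m)$.*

*Proof.* For (a), taking complements reduces the union-closed case to the intersection-closed one. Apply Corollary 6 to the indicator function of $S$, for which $V=|S||T|/(|S|+|T|)$.

For (b), represent each element by the set of join-irreducibles below it. This gives an intersection-closed family with the same order, and Corollary 6 applies. $\square$

## 6 Discussion

For the uniform target, the concept chain matches the better of listing and rejection on every context, up to a polynomial factor, and on some contexts it is exponentially faster than both. This is a guarantee for the chain as it stands. It does not improve on the worst-case running time obtained by running the two simpler methods in parallel. Nor does it justify the near-linear number of steps used heuristically in [1].

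The comparison with rejection sampling depends on the proposal space being a Boolean cube. Consider the family $\{0,1\}^k\cup\{1,2\}^k$ in the grid $\{0,1,2\}^k$, which is closed under coordinatewise minima. Rejection from the grid needs about $(3/2)^k/2$ trials. However, removing $k$ edges splits the Hasse diagram almost evenly, so its constant $K$ is of order at least $2^k/k$. Thus Theorem 5 has no direct analogue for ordinal attributes.

Two questions remain open. The first is whether the factor $m$ in Theorem 5(b) can be removed for uniform weights. By part (a) it is unnecessary for families closed under taking subsets. The second concerns targets such as $\lambda^{|I|}\kappa^{|E|}$ with $\lambda,\kappa>1$. These reward long intents and large extents at the same time, and our argument works on only one side of the context.
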